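# Federation Pays for the Discriminator: Minimax Rates for Private Convex-Concave GANs on Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A GAN is trained for its generator, but only its discriminator reads the data. We determine which of the two sets the cost of privacy. We consider losses that are convex in $k$ generator parameters and concave in $D$ discriminator parameters, with a 1-Lipschitz data term and discriminators in the unit ball. There are $B\ge2$ agents with $n$ arbitrary records each, and we require $\rho$-zero-concentrated differential privacy with $\rho\le1$.

If the data can be pooled, the optimal worst-case excess loss is $\Theta\big(\min\{1,\sqrt{\min(k,D)}/(Bn\sqrt\rho)\}\big)$. If an untrusted intermediary sees every message, it is $\Theta\big(\min\{1,\sqrt D/(n\sqrt{B\rho})\}\big)$, provided that $D$ and $Bn$ exceed an absolute constant. The federated lower bound holds for a one-parameter generator and any amount of interaction. It extends to $(\varepsilon,\delta)$-privacy with $\varepsilon\le1$ and $\delta\le\varepsilon^2/D$. Thus the gap between federated and pooled training is unbounded even for two agents.

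## 1 Introduction

Rasouli, Sun and Rajagopal [1] introduced FedGAN for agents whose data are private and not identically distributed (non-iid). Every agent trains both networks, and an intermediary averages both. They compare this with a GAN trained on the pooled data, and they leave differential privacy as an open direction.

The discriminator is discarded after training. It is therefore natural to hope that agents could keep their discriminators to themselves and spend privacy and bandwidth on the generator alone. Some private GANs are designed in this way [4]. The difficulty with non-iid data is that the best discriminator for the pooled data need not resemble the best discriminator of any agent.

We settle the worst-case question for convex-concave losses with a Lipschitz data term. The table gives the optimal excess loss up to absolute constants. Each entry is capped at a constant, $\rho\le1$, and $D$ and $Bn$ exceed an absolute constant.

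| Setting | Optimal excess loss |
|---|---|
| Pooled data, private generator | $\sqrt{\min(k,D)}\,/\,(Bn\sqrt\rho)$ |
| Federated data, private messages | $\sqrt D\,/\,(n\sqrt{B\rho})$ |

With pooled data, enlarging the discriminator beyond the generator costs nothing. With federated data, shrinking the generator gains nothing. In convex minimization, distrust of the intermediary costs a factor $\sqrt B$ [9]. For GANs it costs a further factor $\sqrt{D/k}$ when $D\ge k$ and the rates are below the cap.

Our main result is the federated lower bound. We construct a Wasserstein GAN with a linear discriminator whose single generator parameter is as hard to learn as the whole mean of the data in $D-1$ dimensions. The bound covers every interactive protocol whose messages are visible to the intermediary, with privacy understood information-theoretically. In this model, adding noise to discriminator updates is therefore minimax optimal.

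The same GAN determines the cost of communication without privacy. If the agents send $b\le BD/4$ bits in total, and $D$ and $n$ exceed an absolute constant, the optimal excess loss is of order $\min\{1,\sqrt{D/b}\}$.

The hard discriminator set is a non-explicit polytope with exponentially many vertices. For records in the cube instead of the ball, we also give an explicit example with $D$ vertices.

Section 2 discusses earlier work. Section 3 gives the model and algorithm (3.1), its costs (3.2), the achievable rates (3.3) and the federated lower bounds (3.4). Section 4 contains examples and Section 5 lists open problems. All proofs are in the appendices.

## 2 Literature Review

Three lines of work are relevant: private GANs and saddle problems, privacy without a trusted party, and communication lower bounds.

Private GANs usually add noise to discriminator updates [2, 3]. GS-WGAN [4] instead hides the discriminators and sanitizes what reaches the generator. For convex-concave problems with pooled data, Bassily, Guzmán and Menart [5] obtain the optimal rate for the duality gap, which involves the dimensions of both players. Nonconvex stationarity is studied in [7].

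The closest work to our pooled upper bound is by Zhou and Bassily [6]. They regularize the maximizing player in worst-group risk minimization and obtain a privacy term governed by the minimizer's dimension, up to logarithms. Our Theorem 2 is a sharp form of this phenomenon, with no logarithm and no Lipschitz or diameter condition on the generator. It uses the exponential mechanism [27], in the spirit of Gopi, Lee and Liu [8]. Their analysis needs neighboring objectives to differ by a function with a small Lipschitz constant, which need not hold here.

Lowy and Razaviyayn [9] give optimal rates for convex minimization without a trusted server. Lower bounds for distributed private estimation appear in [10, 11, 12], and for locally private selection in [13]. We take from [11, 12] the idea of bounding the Fisher information of the messages. In these estimation and selection problems, the dimension in the bound is that of the requested parameter or the number of candidates. Our output is one number.

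The closest work to our lower bound is by McGregor et al. [14]. They separate two-party from centralized privacy, with error $\tilde\Omega(\sqrt n)$ for Hamming distance. Under pure privacy they also obtain error $\Omega(n)$ for another function of sensitivity one. Our hard function is a seminorm of the mean. The bound allows approximate privacy, and under concentrated privacy it is tight in $B$, $n$, $D$ and $\rho$ simultaneously.

Recent round lower bounds for distributed saddle problems [16, 17] concern restricted classes of first-order methods. Bounds on bits for unrestricted protocols are known for estimation and detection [15]. Our proof passes from information to discrepancy, as Braverman and Weinstein [18] do for two parties. We combine this with the entropy power inequality, which gives the correct dependence on $B$. Our explicit example uses the disjointness techniques of [15, 19, 20].

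## 3 Private Federated GAN

### 3.1 Model and Algorithm

Agent $i\in\{1,\dots,B\}$, with $B\ge2$, holds a dataset $S_i$ of $n$ records. Put $S=(S_1,\dots,S_B)$ and $N=Bn$. We assume no relation between the datasets. The generator is $\theta\in\Theta$, the discriminator is $w\in W$, and
$$
f_S(w)=\frac1N\sum_{x\in S}\ell(w,x),\qquad \Phi_S(\theta)=\max_{w\in W}\{f_S(w)+\varphi(\theta,w)\}.
$$
Here $\ell$ scores real records and $\varphi$ is the expected score of generated ones. Both functions are public. We write $\|\cdot\|$ for the Euclidean norm and assume the following.

- **(A1)** $W$ is a compact convex subset of the unit ball of $\mathbb R^D$, and each $\ell(\cdot,x)$ is concave and 1-Lipschitz on $\mathbb R^D$.
- **(A2)** $\Theta\subset\mathbb R^k$ is compact and convex with nonempty interior, and $\varphi$ is continuous, convex in $\theta$ and concave in $w$.

For example, the discriminator may be linear in fixed features of norm at most one, with the Wasserstein or logistic loss, while $\theta$ gives the mixture weights of $k+1$ fixed samplers. The **error** of a method with output $\hat\theta$ is
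$$
\sup_S\ \mathbb E\big[\Phi_S(\hat\theta)-\min\nolimits_\Theta\Phi_S\big].
$$

A **federated protocol** is a finite sequence of messages, in which earlier messages determine who speaks next. The law of an agent's message depends on its dataset and on earlier messages. The law of the intermediary's message depends only on earlier messages. The output is a function of the transcript $\Pi$. This covers public randomness. It also covers private memory, which an agent can resample given its data and the transcript.

If the datasets range over finite sets, multiplying the conditional densities of the messages shows that $\Pi$ has a density
$$
\prod_{i=1}^B g_i(\tau,S_i) \tag{1}
$$
with respect to a measure that does not depend on the data. In particular, independent datasets remain independent given $\Pi$.

Two inputs are *neighbors* if they differ in one record. A random output with law $P_S$ is **$\rho$-zCDP** if the Rényi divergences satisfy $\mathrm D_\alpha(P_S\|P_{S'})\le\alpha\rho$ for all neighbors and all $\alpha>1$. It is **$(\varepsilon,\delta)$-DP** if $P_S(E)\le e^\varepsilon P_{S'}(E)+\delta$ for all neighbors and all events $E$. A federated protocol is private if $\Pi$ is private. A **pooled method** sees all of $S$, and only its output $\hat\theta$ must be private.

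We use three facts from [21]. Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Under $\rho$-zCDP, inputs that differ in $m$ records give laws at Kullback–Leibler (KL) divergence at most $\rho m^2$.

Algorithm 1 is a proximal form of stochastic saddle-point approximation [22]. As in FedGAN, every agent holds both networks.

> **Algorithm 1.** Inputs: rounds $T$, step size $\gamma$, noise level $\sigma$. Set $v_1=0$. For $t=1,\dots,T$:
>
> 1. All parties compute the same saddle point $(\theta_t,w_t)$ of $\varphi(\theta,w)-\|w-v_t\|^2/(2\gamma)$ on $\Theta\times W$.
> 2. Agent $i$ averages supergradients of $\ell(\cdot,x)$ at $w_t$ over $x\in S_i$, obtaining $g_t^i$. It sends $g_t^i+\mathcal N(0,\sigma^2I)$.
> 3. The intermediary broadcasts the average $\hat g_t$ of the messages, and all parties set $v_{t+1}=w_t+\gamma\hat g_t$.
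>
> Output $\hat\theta=T^{-1}\sum_t\theta_t$.

**Remark 1.** The model excludes channels and shared secrets that are hidden from the intermediary. It also excludes computational notions of privacy. With such resources, secure multiparty computation may be able to emulate a pooled method.

### 3.2 Communication and Computation Complexity

In each round an agent uploads $D$ numbers. The generator is never transmitted, because step 1 uses no data. That step is a convex-concave problem, which we assume is solved exactly. Our lower bounds allow unlimited computation.

To save bits when privacy is not required, we use a **compressed version** based on [23]. The intermediary picks one agent uniformly at random in each round. That agent rounds each coordinate of $\sqrt D g_t^i$ to an adjacent integer without bias, and $\hat g_t$ is the result divided by $\sqrt D$. Then $\mathbb E\|\hat g_t\|^2\le5/4$. The absolute values of the integers sum to at most $2D$, so a signed unary code uses at most $4D$ bits.

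We say that a protocol *uses $b$ bits* if the agents' messages are single bits and every run contains at most $b$ of them. The intermediary's messages are not counted.

### 3.3 Convergence Analysis

Assume (A1) and (A2) throughout. Error at most $2$ is possible without any data: minimize $\max_w\varphi(\theta,w)$ and use $|f_S(w)-f_S(0)|\le1$. Proofs for this subsection are in Appendix A.

**Federated data.** The upper bounds follow from a standard regret calculation.

**Lemma 1.** *Suppose that the conditional mean of $\hat g_t$ given the past is a supergradient of $f_S$ at $w_t$, and that $\mathbb E\|\hat g_t\|^2\le\Gamma^2$. With $\gamma=1/(\Gamma\sqrt T)$, the error is at most $2\Gamma/\sqrt T$.*

**Theorem 1.** *(a) For every $\rho>0$, Algorithm 1 with $T=\lceil Bn^2\rho/D\rceil$, $\sigma^2=2T/(n^2\rho)$ and a suitable $\gamma$ is $\rho$-zCDP and has error at most $4\sqrt D/(n\sqrt{B\rho})$.*

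*(b) For $b\ge4D$, the compressed version achieves error at most $7\sqrt{D/b}$ using $b$ bits.*

**Pooled data.** We regularize the discriminator only, and define
$$
F_S(\theta)=\max_{w\in W}\Big\{f_S(w)+\varphi(\theta,w)-\frac\lambda2\|w\|^2\Big\}.
$$
The pooled method draws $\hat\theta$ from the density proportional to $e^{-\beta F_S}$ on $\Theta$. Its privacy comes from the Prékopa–Leindler inequality.

**Lemma 2.** *This method is $2\beta/(\lambda N^2)$-zCDP.*

**Theorem 2.** *With $\lambda=2\sqrt k/(N\sqrt\rho)$ and $\beta=N\sqrt{k\rho}$, the pooled method is $\rho$-zCDP and has error at most $2\sqrt k/(N\sqrt\rho)$, for every $D$.*

*Conversely, for all $k,D$ there is a GAN satisfying (A1) and (A2) on which every $\rho$-zCDP pooled method with $\rho\le1$ has error at least $c\min\{1,\sqrt{\min(k,D)}/(N\sqrt\rho)\}$. Here $c>0$ is absolute.*

### 3.4 Lower Bounds

We now show that no federated protocol has a guarantee like that of Theorem 2. Proofs are in Appendix B.

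**The GAN.** Let $d=D-1$. Given unit vectors $\hat c_1,\dots,\hat c_M\in\mathbb R^d$, define the seminorm
$$
\|z\|_*=\max_j|\langle\hat c_j,z\rangle|\le\|z\|.
$$
A record is a point $x$ in the unit ball of $\mathbb R^d$, embedded in $\mathbb R^D$ as $(x,0)$. The generator outputs $(0,\theta)$, with $\theta\in[0,1]$. We use the Wasserstein loss with a linear discriminator, so $\ell(w,x)=\langle w,(x,0)\rangle$ and $\varphi(\theta,w)=-\langle w,(0,\theta)\rangle$.

Let $W$ be the convex hull of the points $(\pm\hat c_j,1)/\sqrt2$ and $(0,-1)/\sqrt2$. Then (A1) and (A2) hold. If $\bar x$ is the pooled mean, then $\Phi_S(\theta)=\max\{\|\bar x\|_*-\theta,\ \theta\}/\sqrt2$, and hence
$$
\Phi_S(\theta)-\min\Phi_S=\frac{\big|\,2\theta-\|\bar x\|_*\big|}{2\sqrt2}. \tag{2}
$$
Training this GAN amounts to estimating one seminorm of the mean.

**The data.** Choose positive integers $J,G,m$ with $2JG\le B$ and $m\le n$. Under a law $P_0$, let $\mu_1,\dots,\mu_{2J}\in\mathbb R^d$ have independent coordinates with density $2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. This density is log-concave. Its Fisher information is $4\pi^2$, and its variance is $v=\frac1{12}-\frac1{2\pi^2}\in(\frac1{36},\frac1{30})$.

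Form $2J$ disjoint groups of $G$ agents. Each agent in group $j$ receives $m$ *active* records $y/\sqrt d$, where $y\in\{\pm1\}^d$ has independent coordinates and mean $\mu_j$. The active records are independent given $\mu=(\mu_1,\dots,\mu_{2J})$. All other records are zero. Put
$$
U=J^{-1/2}\sum_{j\le J}\mu_j,\qquad V=J^{-1/2}\sum_{j>J}\mu_j,\qquad Z=U+V .
$$

The vectors $\hat c_j$ will come from a set that is sparse in space but has almost the Fourier transform of a full spherical shell. Sparsity lets the seminorm detect whether $Z$ is near the set. The Fourier property hides this event from any observation that leaves $U$ and $V$ independent and spread out. We write $h$ for differential entropy, in nats.

**Lemma 3.** *There are absolute constants $\eta>0$ and $d_0$ such that, for every $d\ge d_0$, one can choose $\hat c_1,\dots,\hat c_M$ with the following property. For each $J$ there is a probability law $P_1$, whose density with respect to $P_0$ is a function of $\mu$ alone, such that (a) and (b) hold with $t=\sqrt{2v}-5\eta$.*

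*(a) $P_0\big(\|Z\|_*\le(t-2\eta)\sqrt d\big)\ge0.98$ and $P_1\big(\|Z\|_*\ge(t+2\eta)\sqrt d\big)=1$.*

*(b) Suppose that, under $P_0$,*
$$
U\text{ and }V\text{ are independent given }\Pi,\qquad h(U\mid\Pi)\ge-2d,\qquad h(V\mid\Pi)\ge-2d. \tag{3}
$$
*Then $P_1(\Pi\in E)\ge P_0(\Pi\in E)-0.05$ for every measurable set $E$.*

**Lemma 4.** *The transcript of a federated protocol satisfies (3) in each of these cases:*

1. *the protocol is $\rho$-zCDP and $Gm^2\rho\le d$;*
2. *it is $(\varepsilon,\delta)$-DP, with $\varepsilon\le1$, $\delta\le\varepsilon^2/d$ and $Gm^2\varepsilon^2\le d$;*
3. *it uses at most $Jd$ bits.*

These lemmas give the main theorem.

**Theorem 3.** *There are absolute constants $c,C_0>0$ such that, for every $D\ge C_0$, some GAN with $k=1$ satisfying (A1) and (A2) has the following properties for all $B\ge2$.*

*(a) If $Bn\ge C_0$ and $0<\rho\le1$, every $\rho$-zCDP federated protocol has error at least*
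$$
c\,\min\Big\{1,\ \frac{\sqrt D}{n\sqrt{B\rho}}\Big\}.
$$

*(b) If $Bn\ge C_0$, $0<\varepsilon\le1$ and $\delta\le\varepsilon^2/D$, the same bound with $\rho=\varepsilon^2$ holds for every $(\varepsilon,\delta)$-DP federated protocol.*

*(c) If $n\ge C_0$ and $1\le b\le BD/4$, every federated protocol that uses $b$ bits, private or not, has error at least $c\min\{1,\sqrt{D/b}\}$.*

Adding unused generator coordinates extends Theorem 3 to every $k$. A pooled method can also run Algorithm 1 as a single agent with $N$ records, since the proof of Theorem 1 does not need $B\ge2$. We therefore obtain both rates.

**Corollary 1.** *Let $k\ge1$, $B\ge2$, $0<\rho\le1$ and $\min(D,Bn)\ge C_0$. Over GANs satisfying (A1) and (A2), the worst-case optimal error under $\rho$-zCDP is, up to absolute constants,*
$$
\min\Big\{1,\frac{\sqrt{\min(k,D)}}{Bn\sqrt\rho}\Big\}\ \text{ for pooled methods},\qquad
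\min\Big\{1,\frac{\sqrt D}{n\sqrt{B\rho}}\Big\}\ \text{ for federated protocols}.
$$

## 4 Examples

### 4.1 Two Agents

Take $B=2$ and $D=n^2$, with $n$ large. The statistic $n\|\bar x\|_*$ changes by at most one when a record changes. A trusted party can release it with $(1,0)$-DP and expected error $O(1)$ by adding Laplace noise. By (2) and Theorem 3(b), every $(1,n^{-2})$-DP federated protocol has worst-case expected error $\Omega(n)$. This is the order of the error of always answering zero.

### 4.2 Identically Distributed Agents

Heterogeneity is essential to this example. Suppose that all records are drawn independently from one distribution on the unit ball. The mean $\bar x_1$ of the first agent then satisfies $\mathbb E\|\bar x_1-\bar x\|\le2/\sqrt n$. That agent can release $\|\bar x_1\|_*$ with Gaussian noise. By (2), this gives expected excess loss $O(1/\sqrt n+1/(n\sqrt\rho))$ on the hard GAN, for every $D$.

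### 4.3 An Explicit Discriminator

Now let the records lie in $\{0,1\}^d$, so that the Lipschitz normalization in (A1) no longer holds. Keep the generator and the losses of Section 3.4. Let $W$ be the convex hull of $(0,-1)$ and the points $(e_l,1)$, where $e_1,\dots,e_d$ are the coordinate vectors. Then $\Phi_S(\theta)=\max\{\|\bar x\|_\infty-\theta,\theta\}$.

A pooled method that adds noise to $\|\bar x\|_\infty$ has error $O(1/(N\sqrt\rho))$. Agents that release noisy means achieve $O(\sqrt{d\log(2d)}/(n\sqrt{B\rho}))$. The following theorem, proved in Appendix C, shows that this is nearly optimal.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, if $d\ge CB\rho$, every $\rho$-zCDP federated protocol for this GAN has error at least $c\min\{1,\sqrt d/(n\sqrt{B\rho})\}$.*

## 5 Conclusions and Future Directions

Under (A1) and (A2), the worst-case cost of privacy is set by the smaller network when the data are pooled. It is set by the discriminator when the data are federated and all messages are visible. The second statement holds however small the generator is and however the agents interact.

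Several questions remain. The constants in Theorem 3 are very poor, and we do not know an efficiently optimizable set $W$ that attains the bound under (A1). Particular discriminator classes can be much easier than the worst case, and it would be useful to identify the geometric quantity that governs each one. Finally, our lower bounds apply to any class of GANs that contains the hard example, but our upper bounds do not cover nonconcave discriminators.

## 6 Broader Impact

Accuracy measured for a private GAN on pooled data may not carry over to institutions that do not trust one another. The results identify a setting in which trusted hardware or secure computation can provide accuracy that no redesign of visible messages can. They are worst-case statements and do not predict performance on a particular dataset.

## Appendix A. Proofs for Section 3.3

**Proof of Lemma 1.** Let $L=f_S+\varphi$, let $g_t$ be the conditional mean of $\hat g_t$, and fix $w\in W$. Strong concavity in step 1 and the update in step 3 give, respectively,
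$$
\varphi(\theta_t,w)-\varphi(\theta_t,w_t)\le\frac{\|w-v_t\|^2-\|w-w_t\|^2}{2\gamma},
$$
$$
\langle\hat g_t,w-w_t\rangle=\frac{\|w-w_t\|^2-\|w-v_{t+1}\|^2}{2\gamma}+\frac\gamma2\|\hat g_t\|^2 .
$$
Concavity gives $f_S(w)-f_S(w_t)\le\langle g_t,w-w_t\rangle$. Since $\theta_t$ minimizes $\varphi(\cdot,w_t)$, we also have $L(\theta_t,w_t)\le\min\Phi_S$. Sum over $t$ and use convexity in $\theta$:
$$
T\big(L(\hat\theta,w)-\min\Phi_S\big)\le\frac1{2\gamma}+\frac\gamma2\sum_t\|\hat g_t\|^2+\Big\|\sum_t(g_t-\hat g_t)\Big\|-\sum_t\langle g_t-\hat g_t,w_t\rangle .
$$
The right side does not depend on $w$. Its last sum has mean zero. The norm before it has mean at most $\Gamma\sqrt T$, because martingale differences are orthogonal. Maximizing over $w$ and taking expectations proves the lemma. ∎

**Proof of Theorem 1.** (a) Given the past, a record affects only its owner's vector $g_t^i$, and by at most $2/n$. The transcript is therefore zCDP with parameter $2T/(n^2\sigma^2)=\rho$. Lemma 1 with $\Gamma^2=1+D\sigma^2/B$ bounds the error by
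$$
2\sqrt{\frac1T+\frac{2D}{Bn^2\rho}}\le\frac{2\sqrt{3D}}{n\sqrt{B\rho}}.
$$
(b) Apply Lemma 1 with $\Gamma^2=5/4$ and $T=\lfloor b/(4D)\rfloor\ge b/(8D)$. ∎

**Proof of Lemma 2.** Index two neighboring inputs by $0$ and $1$. Let $L_i(\theta,w)$ be the regularized objectives, and put $F_i=\max_wL_i$ and $Z_i=\int_\Theta e^{-\beta F_i}$. The difference $\Delta(w)=L_1(\theta,w)-L_0(\theta,w)$ does not depend on $\theta$ and is $(2/N)$-Lipschitz. Put $s=4/(\lambda N^2)$ and fix $\alpha>1$.

Fix $\theta'\in\Theta$, and let $w_1$ maximize $L_1(\theta',\cdot)$. For any real $t$ and any $w\in W$, strong concavity gives
$$
\begin{aligned}
L_1(\theta',w)+t\Delta(w)&\le F_1(\theta')-\tfrac\lambda2\|w-w_1\|^2+t\Delta(w_1)+\tfrac{2|t|}N\|w-w_1\|\\
&\le F_1(\theta')+t\Delta(w_1)+st^2/2 .
\end{aligned}
$$
Taking $t=-1$ and maximizing over $w$ shows that $\Delta(w_1)\le F_1(\theta')-F_0(\theta')+s/2$. Taking $t=\alpha-1$ then shows that, for every $w$,
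$$
L_0(\theta',w)+\alpha\Delta(w)\le H(\theta'):=\alpha F_1(\theta')-(\alpha-1)F_0(\theta')+\alpha(\alpha-1)s/2 .
$$
Now let $\theta=\theta'/\alpha+(1-1/\alpha)\theta''$, with $\theta''\in\Theta$. Convexity of $L_0$ in $\theta$ gives
$$
L_1(\theta,w)\le\frac1\alpha\big[L_0(\theta',w)+\alpha\Delta(w)\big]+\Big(1-\frac1\alpha\Big)L_0(\theta'',w).
$$
Hence $F_1(\theta)\le H(\theta')/\alpha+(1-1/\alpha)F_0(\theta'')$.

The Prékopa–Leindler inequality [26] states that if $0<p<1$ and nonnegative integrable functions satisfy $u(px+(1-p)y)\ge u_1(x)^pu_2(y)^{1-p}$ for all $x,y$, then $\int u\ge(\int u_1)^p(\int u_2)^{1-p}$. Apply it with $p=1/\alpha$ to $e^{-\beta F_1}$, $e^{-\beta H}$ and $e^{-\beta F_0}$, each extended by zero outside $\Theta$. It yields $\int_\Theta e^{-\beta H}\le Z_1^\alpha Z_0^{1-\alpha}$.

For the output densities $p_i=e^{-\beta F_i}/Z_i$, this says that
$$
\int p_1^\alpha p_0^{1-\alpha}\le e^{\alpha(\alpha-1)\beta s/2}.
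$$
Thus $\mathrm D_\alpha(p_1\|p_0)\le\alpha\beta s/2$, as claimed. ∎

**Proof of Theorem 2.** Privacy follows from Lemma 2.

For accuracy we use a standard scaling argument. Translate so that the convex function $F=F_S-\min F_S$ vanishes at $0\in\Theta$, and put $Z(\beta)=\int_\Theta e^{-\beta F}$. For $0<t<1$ we have $t\Theta\subset\Theta$ and $F(t\theta)\le tF(\theta)$, so $Z(\beta/t)\ge t^kZ(\beta)$. Thus $\beta^kZ(\beta)$ is nondecreasing, and differentiating its logarithm gives $\mathbb EF(\hat\theta)\le k/\beta$. Since $F_S\le\Phi_S\le F_S+\lambda/2$, the error is at most $k/\beta+\lambda/2=2\sqrt k/(N\sqrt\rho)$.

The converse is the usual packing argument. Let $r=\min(k,D)$. Take records in the unit ball of $\mathbb R^r$, let $W$ be that ball, and let $\Theta$ be the unit ball of $\mathbb R^k$. With $\ell=\langle w,x\rangle$ and $\varphi=-\langle w,\theta_{1:r}\rangle$, the excess loss is $\|\bar x-\theta_{1:r}\|$. Let $S_u$ consist of $m$ copies of $u$ and $N-m$ zeros. The output laws on any two such inputs have KL divergence at most $\rho m^2$.

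If $r\ge8$, take $m=\min\{N,\lfloor\sqrt{r/(8\rho)}\rfloor\}$. Draw $u$ uniformly from a $\frac12$-separated subset of the ball with at least $2^r$ points. By Fano's inequality, every decoder of $u$ fails with probability at least $1/2$. The error is therefore at least $m/(8N)$.

If $r<8$, take $m=\min\{N,\lfloor\rho^{-1/2}\rfloor\}$ and compare $u=0$ with a unit vector. By Pinsker's inequality the output laws have total variation distance at most $1/\sqrt2$. The error is again at least a constant times $m/N$. ∎

## Appendix B. Proofs for Section 3.4

We use four standard facts.

- **(F1)** Sums of independent log-concave variables are log-concave. A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [25].
- **(F2)** A ball of radius $r\sqrt d$ in $\mathbb R^d$ has volume at most $(5r)^d$.
- **(F3)** For independent random vectors with finite entropies, $h(J^{-1/2}\sum_{j\le J}X_j)\ge J^{-1}\sum_{j\le J}h(X_j)$. This is a form of the entropy power inequality [24].
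- **(F4)** A compactly supported $C^1$ density $p$ on $\mathbb R^d$ with finite Fisher information $\mathcal I=\int\|\nabla p\|^2/p$ has entropy at least $\frac d2\log(2\pi ed/\mathcal I)$. This is Stam's inequality [24].

**Proof of Lemma 3.** Set $M=\lceil e^{1600d}\rceil$. Fix an absolute constant $\eta\le1/100$ so small that
$$
2M\big(30\sqrt{17\eta}\big)^d\le0.01\quad\text{for all }d\ge1. \tag{4}
$$
We then take $d_0$ large in terms of $\eta$.

*Step 1: a shell.* Put $R=\sqrt{2vd}$, which lies between $0.2\sqrt d$ and $0.3\sqrt d$. By (F1), the densities of $U$, $V$ and $Z$ under $P_0$ are at most $6^d$. The coordinates of $Z$ are independent and centered, with variance $2v$ and fourth moment at most $1$. Hence
$$
\mathbb E_0(\|Z\|-R)^2\le\operatorname{Var}_0(\|Z\|^2)/R^2\le18 .
$$
For large $d$, uniformly in $J$, it follows that
$$
P_0\big(\big|\|Z\|-R\big|>\eta\sqrt d\big)\le0.01. \tag{5}
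$$
Let $\bar U$ and $\bar V$ be the points of the lattice $\eta\mathbb Z^d$ nearest to $U$ and $V$. Then $\|Z-\bar U-\bar V\|\le\eta\sqrt d$. Define
$$
A=\big\{u\in\eta\mathbb Z^d:\ \big|\|u\|-R\big|\le2\eta\sqrt d\big\}.
$$
We have $0\notin A$, and (5) gives $P_0(\bar U+\bar V\in A)\ge0.99$. The lattice cells centered in $A$ lie in the ball of radius $\sqrt d$. By (F2), $|A|\le(5/\eta)^d$.

*Step 2: a sample of the shell.* There are points $c_1,\dots,c_M\in A$ such that
$$
\sup_{\omega\in\mathbb R^d}\Big|\frac1M\sum_je^{i\langle\omega,c_j\rangle}-\frac1{|A|}\sum_{u\in A}e^{i\langle\omega,u\rangle}\Big|\le M^{-1/3}. \tag{6}
$$
To see this, draw the points independently and uniformly from $A$. For fixed $\omega$, apply Hoeffding's inequality to the real and imaginary parts. The difference exceeds $M^{-1/3}/2$ in modulus with probability at most $4\exp(-M^{1/3}/16)$.

The difference is $2\sqrt d$-Lipschitz in $\omega$ and has period $2\pi/\eta$ in each coordinate. It therefore suffices to control it on a grid of at most $(CdM/\eta)^d$ points, with $C$ absolute. The union bound is below one for large $d$.

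Fix such points, and set
$$
\hat c_j=\frac{c_j}{\|c_j\|},\qquad\psi(u)=\frac{|A|}M\,\#\{j:c_j=u\},\qquad q=(e^{500}\eta)^d .
$$
Let $a,b$ be nonnegative functions on the lattice, each with total mass at most $1$ and values at most $q$. Then $\|a\|_2\|b\|_2\le q$. By (6), the Fourier transform of $\psi-\mathbf 1_A$ is bounded by $|A|M^{-1/3}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$
\Big|\sum_u(\psi-\mathbf 1_A)(u)\,(a*b)(u)\Big|\le|A|M^{-1/3}q\le(5e^{500})^dM^{-1/3}\le0.01. \tag{7}
$$
The mass functions of $\bar U$ and $\bar V$ are at most $(6\eta)^d\le q$. So (7) shows that $\kappa=\mathbb E_0\psi(\bar U+\bar V)$ lies in $[0.98,1.01]$. Define
$$
\frac{dP_1}{dP_0}=\frac{\psi(\bar U+\bar V)}\kappa .
$$

*Step 3: proof of (a).* Under $P_1$, the sum $\bar U+\bar V$ equals some $c_j$. Therefore
$$
\|Z\|_*\ge\|c_j\|-\eta\sqrt d\ge R-3\eta\sqrt d=(t+2\eta)\sqrt d .
$$
For the claim about $P_0$, suppose that $\|Z\|\le R+\eta\sqrt d$ and $\|Z\|_*>R-7\eta\sqrt d=(t-2\eta)\sqrt d$. Then, for some $j$ and some choice of sign,
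$$
\|Z\mp R\hat c_j\|^2\le(R+\eta\sqrt d)^2+R^2-2R(R-7\eta\sqrt d)\le17\eta d .
$$
By the density bound, (F2) and (4), these $2M$ balls have total $P_0$-probability at most $0.01$. Together with (5), this proves (a).

*Step 4: proof of (b).* Let $a_\Pi$ and $b_\Pi$ be the conditional mass functions of $\bar U$ and $\bar V$ given $\Pi$, under $P_0$. A lattice cell has volume $\eta^d$, so the discrete entropy satisfies
$$
H(\bar U\mid\Pi)\ge h(U\mid\Pi)+d\log(1/\eta)\ge-2d+d\log(1/\eta).
$$
Let $\nu$ be the probability mass function on the lattice proportional to $e^{-\|u\|^2}$. Comparison with the Gaussian integral shows that its normalizing constant lies between $\eta^{-d}$ and $(2/\eta)^d$. In particular, $\nu\le\eta^d$. Since $\mathbb E_0\|\bar U\|^2\le d$,
$$
\mathbb E_0\log\frac{a_\Pi(\bar U)}{\nu(\bar U)}\le-H(\bar U\mid\Pi)+d+d\log(2/\eta)\le4d .
$$
The negative part of this logarithm has mean at most $\mathbb E_0[\nu(\bar U)/a_\Pi(\bar U)]\le1$. Its positive part thus has mean at most $5d$. Markov's inequality at level $500d$ gives $P_0(a_\Pi(\bar U)>q)\le0.01$. The same argument applies to $\bar V$.

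Let $\mathcal G$ be the event that $a_\Pi(\bar U)\le q$ and $b_\Pi(\bar V)\le q$. Then $P_0(\mathcal G)\ge0.98$. Apply (7) to $a_\Pi\mathbf 1\{a_\Pi\le q\}$ and $b_\Pi\mathbf 1\{b_\Pi\le q\}$. By conditional independence,
$$
\mathbb E_0\big[\psi(\bar U+\bar V)\mathbf 1_{\mathcal G}\,\big|\,\Pi\big]\ge P_0\big(\mathcal G,\ \bar U+\bar V\in A\,\big|\,\Pi\big)-0.01 .
$$
Integrate over $\{\Pi\in E\}$ and use $\psi\ge0$. This gives $\kappa P_1(\Pi\in E)\ge P_0(\Pi\in E)-0.04$. Since $\kappa\le1.01$, (b) follows. ∎

**Proof of Lemma 4.** All probabilities are under $P_0$. Integrating the records out of (1) shows that the likelihood of the transcript is a product with one factor for each $\mu_j$. Hence $\mu_1,\dots,\mu_{2J}$ are independent given $\Pi$, and so are $U$ and $V$. Applying (F3) conditionally gives
$$
h(U\mid\Pi)\ge\frac1J\sum_{j\le J}h(\mu_j\mid\Pi). \tag{8}
$$
We bound the right side. The argument for $V$ is identical.

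*Case 3.* The prior density is at most $2^d$, so $h(\mu_j)\ge-d\log2$. Given the past, a message of the intermediary carries no information about $\mu$, and a bit carries at most $\log2$. Independence of the $\mu_j$ therefore gives
$$
\sum_jI(\mu_j;\Pi)\le I(\mu;\Pi)\le Jd\log2 .
$$
The right side of (8) is at least $-2d\log2\ge-2d$.

*Cases 1 and 2: one record.* Condition on all of $\mu$. The score of an active record $y$ of group $j$, with respect to $\mu_j$, is the vector $s(y)$ with coordinates $y_l/(1+y_l\mu_{jl})$. These coordinates are independent and centered. Each has absolute value at most $2$, variance at most $4/3$, and range of length at most $8/3$. Put
$$
r(\Pi)=\mathbb E[s(y)\mid\Pi],\qquad X^2=\mathbb E\|r(\Pi)\|^2 .
$$

In case 1, the other records are independent of $y$, so convexity of KL divergence gives $I(y;\Pi)\le\rho$. By Hoeffding's lemma, $\langle e,s(y)\rangle$ is subgaussian with variance proxy $16/9$ for every unit vector $e$. The variational formula for KL divergence then gives
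$$
\|r(\Pi)\|^2\le\tfrac{32}9\,\mathrm{KL}\big(\operatorname{law}(y\mid\Pi)\,\big\|\,\operatorname{law}(y)\big).
$$
Hence $X^2\le4\rho$.

In case 2, let $y'$ be an independent copy of $y$. Set $Y=\langle r(\Pi),s(y)\rangle$ and $Y'=\langle r(\Pi),s(y')\rangle$. Then
$$
\mathbb EY=X^2,\qquad\mathbb EY'=0,\qquad\mathbb E|Y'|\le\sqrt{4/3}\,X,\qquad|Y|,|Y'|\le4d .
$$
The pair $(y',\Pi)$ has the law of $(y,\Pi')$, where $\Pi'$ is produced with $y'$ in place of $y$. So the laws of $Y$ and $Y'$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. Integrating tail probabilities gives
$$
\mathbb EY_+\le e^\varepsilon\,\mathbb EY'_++4d\delta,\qquad\mathbb EY_-\ge e^{-\varepsilon}\,\mathbb EY'_--4d\delta .
$$
Thus $X^2\le\sinh(\varepsilon)\mathbb E|Y'|+8d\delta\le1.4\,\varepsilon X+8d\delta$. It follows that $X^2\le2\varepsilon^2+16d\delta\le18\varepsilon^2$.

In both cases, the hypothesis on $Gm^2$ gives $Gm^2X^2\le18d$.

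*Cases 1 and 2: one group.* Keep $\mu$ fixed. Let $\sigma_i$ be the sum of the scores of the active records of agent $i$, and put $T_i=\mathbb E[\sigma_i\mid\Pi]$. By the triangle inequality in $L^2$, the preceding bound gives $\mathbb E\|T_i\|^2\le18d/G$.

By (1), the datasets of distinct agents are independent given $\mu$ and $\Pi$. For $i\ne i'$ we therefore have
$$
\mathbb E\langle T_i,T_{i'}\rangle=\mathbb E\langle\sigma_i,\sigma_{i'}\rangle=0 .
$$
The score of the transcript with respect to $\mu_j$ is the sum of $T_i$ over group $j$. It has mean zero and second moment at most $18d$.

Now let $\mu$ be random again. The density of $\mu_j$ given $\Pi$ and the other means $\mu_{-j}$ is the prior density times a polynomial that is positive on the cube. So (F4) applies to it. Its logarithmic gradient is the prior's score plus the transcript's score. These are orthogonal, because the latter is centered given $\mu$. The expected Fisher information of this conditional density is thus at most $(4\pi^2+18)d\le58d$. By (F4) and Jensen's inequality,
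$$
h(\mu_j\mid\Pi)\ge h(\mu_j\mid\Pi,\mu_{-j})\ge\frac d2\log\frac{2\pi e}{58}\ge-2d .
$$
This last step is Efroimovich's entropic form of the van Trees inequality. Substituting into (8) completes the proof. ∎

**Proof of Theorem 3.** Use the GAN given by Lemma 3. We first show that if (3) holds and $Gm\ge200/\eta^2$, then
$$
\text{error}\ \ge\ \frac{\eta s}7,\qquad\text{where } s=\frac{Gm\sqrt J}N. \tag{9}
$$

Write the pooled mean as $\bar x=s(Z+\xi)/\sqrt d$. Here $\xi$ is the sum of the $2JGm$ centered vectors $y-\mu_j$, divided by $Gm\sqrt J$. The conditional law of the records and the transcript given $\mu$ is the same under $P_0$ and $P_1$. Under either law, $\mathbb E[\|\xi\|^2\mid\mu]\le2d/(Gm)$, so $\|\xi\|\le\eta\sqrt d$ with probability at least $0.99$. Lemma 3(a) gives
$$
P_0\big(\|\bar x\|_*\le s(t-\eta)\big)\ge0.97,\qquad P_1\big(\|\bar x\|_*\ge s(t+\eta)\big)\ge0.99 .
$$

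Consider the event $\{2\hat\theta\le st\}$. If its $P_0$-probability is at most $1/2$, then $|2\hat\theta-\|\bar x\|_*|\ge s\eta$ with $P_0$-probability at least $0.47$. Otherwise, Lemma 3(b) shows that its $P_1$-probability is at least $0.45$, and the same inequality holds with $P_1$-probability at least $0.44$. Both laws describe runs of the protocol on a random input. Now (2) gives (9).

*(a) and (b).* Write $\rho=\varepsilon^2$ in case (b). Choose
$$
m=\min\big\{n,\lfloor\sqrt{d/\rho}\rfloor\big\},\qquad G=\min\big\{\lfloor B/2\rfloor,\lfloor d/(\rho m^2)\rfloor\big\},\qquad J=\lfloor B/(2G)\rfloor .
$$
These are positive integers with $2JG\le B$ and $Gm^2\rho\le d$. Lemma 4 therefore gives (3).

If $m<n$, then $m^2\ge d/(4\rho)$. If $m=n$, then $G\ge\min\{B/3,\ d/(2\rho n^2)\}$. In both cases,
$$
Gm^2\ge\tfrac14\min\{Bn^2,\ d/\rho\}.
$$
In particular, $Gm\ge\frac12\min\{\sqrt N,\sqrt d\}$, which is at least $200/\eta^2$ when $C_0$ is large. Finally, $J\ge B/(4G)$, so
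$$
s\ge\frac{m\sqrt G}{2n\sqrt B}\ge\frac14\min\Big\{1,\frac{\sqrt d}{n\sqrt{B\rho}}\Big\}.
$$
Since $d=D-1$, the claims follow from (9).

*(c).* Choose $J=\lceil b/d\rceil$, $G=\lfloor B/(2J)\rfloor$ and $m=n$. For $D\ge4$ we have $b\le BD/4\le d\lfloor B/2\rfloor$, so $G\ge1$. Case 3 of Lemma 4 gives (3), and $Gm\ge n\ge C_0$. Moreover, $s=G\sqrt J/B\ge1/(4\sqrt J)$. The claim follows from (9). ∎

## Appendix C. Proof for Section 4.3

Let $\mathsf H$ denote Hellinger distance. We use three known facts, in which $C_1$ is an absolute constant.

- **(H1)** If a uniform bit selects one of two laws, the mutual information between the bit and a sample is at least $\mathsf H^2/C_1$ [19].
- **(H2)** If laws $Q^{ab}$, for $a,b\in\{0,1\}$, have densities $g(\tau,a)g'(\tau,b)$, then $\mathsf H(Q^{00},Q^{11})=\mathsf H(Q^{01},Q^{10})$ [19].
- **(H3)** If laws $Q_z$, for $z\in\{0,1\}^P$, have densities $\prod_pg_p(\tau,z_p)$, then $\mathsf H^2(Q_{\mathbf 0},Q_{\mathbf 1})\le C_1\sum_p\mathsf H^2(Q_{\mathbf 0},Q_{e_p})$ [15, 20].

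**Proof of Theorem 4.** Put $m=\min\{n,\lfloor\sqrt{d/(CB\rho)}\rfloor\}\ge1$, and form $P=\lfloor B/2\rfloor$ pairs of agents. Independently for each pair and each coordinate, select one member of the pair uniformly. The selected member receives a uniform bit in that coordinate, and the other receives zero. This defines vectors $X_i\in\{0,1\}^d$, with $X_i=0$ for an unpaired agent. Agent $i$ holds $m$ copies of $X_i$ and $n-m$ zeros.

Let $\Sigma$ denote all the selections. Given $\Sigma$, the bits are independent, so group privacy gives
$$
\sum_lI(X_{il};\Pi\mid\Sigma)\le I(X_i;\Pi\mid\Sigma)\le\rho m^2 .
$$
There is therefore a coordinate $l$ for which the numbers $I_i=I(X_{il};\Pi\mid\Sigma)$ satisfy $\sum_iI_i\le B\rho m^2/d\le1/C$.

Append the selections in all other coordinates to the transcript. By (1), its density given the bits $(X_{il})_i$ still factors over the agents. For $z\in\{0,1\}^P$, let $Q_z$ be its law when the pairs with $z_p=1$ receive the bits $(1,1)$ in coordinate $l$, and all other bits are drawn as before. These laws have the form required by (H3).

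Fix a pair $p=\{i,i'\}$ and condition on the other pairs' selections in coordinate $l$. Let $Q^{ab}$ be the law of the extended transcript when this pair has the bits $(a,b)$. Each member is selected with probability $1/2$, so (H1) gives
$$
\mathbb E\big[\mathsf H^2(Q^{00},Q^{10})+\mathsf H^2(Q^{00},Q^{01})\big]\le2C_1(I_i+I_{i'}).
$$
By (H2) and the triangle inequality, each of $Q^{00}$, $Q^{01}$ and $Q^{10}$ has expected squared distance $O(I_i+I_{i'})$ from $Q^{11}$. Convexity of $\mathsf H^2$ then gives $\mathsf H^2(Q_{\mathbf 0},Q_{e_p})=O(I_i+I_{i'})$.

By (H3), $\mathsf H^2(Q_{\mathbf 0},Q_{\mathbf 1})=O(1/C)$. For large $C$, these two laws are within total variation distance $1/2$.

The inputs behind $Q_{\mathbf 0}$ have $\|\bar x\|_\infty\le mP/N$, and those behind $Q_{\mathbf 1}$ have $\|\bar x\|_\infty=2mP/N$. The excess loss is $|\theta-\|\bar x\|_\infty/2|$. Under one of the two laws it is at least $mP/(4N)$ with probability at least $1/4$. The error is therefore at least $mP/(16N)\ge m/(48n)$, which proves the theorem. ∎
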